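# LOWER BOUNDS FOR PROJECTED SCALED STEEPEST DESCENT IN POTENTIAL REDUCTION ALGORITHMS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd proved that the Kojima–Mizuno–Yoshise algorithm keeps its iteration bound if its Newton direction is replaced by projected scaled steepest descent. We show that the replacement can cost as much as that bound allows. For each large $n$ we give one well-conditioned problem and a central starting point from which, for every potential parameter $n+\nu$ with $\nu>0$, steepest descent with exact line searches takes $\Theta(\nu+n/\nu)$ iterations to halve the gap. The Newton direction takes one if $\nu\ge1$. On a second problem, from a non-central starting point, steepest descent takes $\Omega(\sqrt n)$ iterations for all step sizes and all parameters of at least $n$. In the affine-scaling limit it can converge to a non-solution for all step sizes. The examples carry over to strictly convex quadratic programming.

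## 1. *Introduction*

We compare two search directions for the linear complementarity problem (LCP)

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0,$$

where the $n\times n$ matrix $M$ is positive semi-definite and possibly unsymmetric. All iterates lie in

$$S_{++}:=\{(x,y):\ y=Mx+q,\ x>0,\ y>0\}.$$

We call $g:=x^Ty$ the gap, and we call a point central if its products $x_jy_j$ are all equal. For a parameter $\rho=n+\nu$, the potential function is

$$f(x,y):=\nu\ln g+\psi,\qquad \psi:=-\sum_j\ln\frac{n\,x_jy_j}{g}.$$

Here $\psi\ge0$, with equality exactly at central points.

Kojima, Mizuno and Yoshise [7] take $\nu=\sqrt n$ and move along a Newton direction. From a central point they reduce the gap by a factor $2^t$ in $O(\sqrt n\,t)$ iterations. Todd [10] obtained the same bound for the projected steepest descent direction of $f$ in the symmetric primal-dual scaling. He also showed that the two directions agree when $M$ is skew-symmetric, and so in linear programming.

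In practice the Newton direction is used with long steps and large parameters, and it does far better than its bound. We ask whether these devices can likewise improve Todd's result. Our examples use matrices that differ from the identity by a matrix of rank one and norm one. The table gives the number of iterations needed to halve the gap, for large $n$.

| Parameters | Starting point | Step sizes | Steepest descent | Newton |
|---|---|---|---|---|
| $\rho=\infty$ | central | best possible | never halves it | 1 |
| any fixed $\rho=n+\nu>n$ | central | exact line search | $\Theta(\nu+n/\nu)$ | 1, if $\nu\ge1$ |
| best possible $\rho_k\ge\bar\rho\ge n$ | $x_jy_j\ge g/(4n)$ | best possible | $\Omega(\min\{n,\sqrt{\bar\rho}\})$ | 1 |

The three rows are proved in sections 2, 3 and 4. The second row matches an upper bound valid for every positive semi-definite LCP. Thus no fixed parameter improves on the factor $\sqrt n$ in [10] when exact line searches are used, while $\rho=2n$ and $\rho=n^2$ cost $\Theta(n)$ and $\Theta(n^2)$ iterations. In section 5 we transfer the examples to quadratic programming.

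The closest earlier lower bounds concern linear programming. Bertsimas and Luo [3] show that the $O(\sqrt nL)$ bound is tight for several potential reduction algorithms, even with line searches. Todd and Ye [11] show that long-step primal-dual methods confined to a wide neighborhood can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [6] and Allamigeon, Benchimol, Gaubert and Joswig [2] obtain bounds for path-following methods from central paths with many turns. None of these results can distinguish the two directions, because the directions agree on linear programs.

Like those of [11], our lower bounds concern a constant-factor reduction of the gap. We do not show that they must be multiplied by $t$ for a reduction by $2^t$. We have not tried to optimize constants.

## 2. *The two directions on a triangular problem*

Let $e$ be a vector of ones, and let $X$ and $Y$ be the diagonal matrices of $x$ and $y$. Put $\mu:=g/\rho$. We allow $\rho=\infty$, meaning $\mu=0$; this is the affine-scaling limit. The next iterate is

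$$(x^+,y^+)=(x,y)-\theta(\Delta x,\Delta y),\qquad \Delta y=M\Delta x.$$

By a step size we mean any $\theta>0$ that keeps this point in $S_{++}$.

Up to a positive factor, the *Newton direction* of [7] is determined by

$$Y\Delta x+X\Delta y=XYe-\mu e. \tag{2.1}$$

The Euclidean norm of $\Delta=(\Delta x,\Delta y)$ after the symmetric scaling is given by

$$\|\Delta\|_*^2:=\sum_j\Big(\frac{y_j}{x_j}\Delta x_j^2+\frac{x_j}{y_j}\Delta y_j^2\Big).$$

Up to a positive factor, the *steepest descent direction* of [10] is therefore the unique minimizer, subject to $\Delta y=M\Delta x$, of

$$\tfrac12\|\Delta\|_*^2-\sum_j\Big(1-\frac{\mu}{x_jy_j}\Big)(y_j\Delta x_j+x_j\Delta y_j). \tag{2.2}$$

For finite $\rho$ the sum equals $\mu\nabla f^T\Delta$.

Now let $1\le N<n$, let $\beta\ge0$ be a unit vector in $\mathbb R^{n-N}$, and take

$$M=\begin{bmatrix}I&0\\ N^{-1/2}e\beta^T&I\end{bmatrix},\qquad q=\begin{pmatrix}0\\ N^{-1/2}e\end{pmatrix}. \tag{2.3}$$

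The symmetric part of $M$ has its eigenvalues in $[\frac12,\frac32]$, and the unique solution has $x=0$. We consider only points of the form

$$x=(z,\ \xi N^{-1/2}e),\qquad y=(z,\ \eta N^{-1/2}e),\qquad \eta=\xi+\beta^Tz+1. \tag{2.4}$$

Such a point lies in $S_{++}$ exactly when $z>0$ and $\xi>0$. Both directions are unique, so by symmetry they preserve this form. Write

$$W:=\xi\eta,\qquad R:=\eta/\xi,\qquad \gamma:=1-N\mu/W,$$

so that $g=W+\|z\|^2$. Then (2.2) becomes

$$\|\Delta z\|^2+\tfrac12R\,\Delta\xi^2+\tfrac12R^{-1}\Delta\eta^2-2\sum_j(z_j-\mu/z_j)\Delta z_j-\gamma(\eta\Delta\xi+\xi\Delta\eta),$$

where $\Delta\eta=\Delta\xi+\beta^T\Delta z$. Set $2\pi:=\gamma\xi-\Delta\eta/R$. Differentiating gives

$$\Delta z_j=z_j-\mu/z_j+\pi\beta_j,\qquad \Delta\xi=\gamma\xi+2\pi/R, \tag{2.5}$$

and substituting into the equation for $\Delta\eta$ gives

$$\pi=\frac{\gamma(1+\beta^Tz)-\beta^Tz+\mu\sum_j\beta_j/z_j}{2R+2/R+1}. \tag{2.6}$$

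The term $\pi\beta_j$ drives all our examples. It pushes $z_j$ toward zero at a speed that does not vanish with $z_j$. The Newton direction has no such term.

**Lemma 1.** Fix $\rho\in[4n,\infty]$. Start from a point (2.4) with $\beta^Tz\le0.1$ and $x_jy_j\ge g/\rho$ for all $j$. Then unit steps along the Newton direction stay in $S_{++}$, and each at least halves the gap.

**Proof.** By (2.1), $\Delta z_j=(z_j-\mu/z_j)/2\in[0,z_j/2]$. Hence $\delta:=\beta^T\Delta z\in[0,0.05]$. Also $\gamma\in[0,1]$, and

$$a:=\frac{\Delta\xi}{\xi}=\frac{\gamma\eta-\delta}{\xi+\eta},\qquad b:=\frac{\Delta\eta}{\eta}=\frac{\gamma\xi+\delta}{\xi+\eta},\qquad a+b=\gamma. \tag{2.7}$$

Since $\eta>1$, we have $-0.05\le a<1$ and $0\le b<1$, so the unit step is feasible.

The new products are $\mu+\Delta x_j\Delta y_j\le\mu+x_jy_j/4$. Thus $g^+\le n\mu+g/4\le g/2$.

If $a\ge0$, all new products are at least $\mu$. If $a<0$, then $\gamma<0.05$ and $b\le0.1$, so they are at least $0.9\mu$. In both cases they are at least $g^+/\rho$. As $z$ has not increased, the hypotheses hold again. ∎

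We call (2.3) with $N=n-1$ and $\beta=1$ the *basic problem*. Here $z$ is a scalar. Its *central start* is the point $(\xi_0,z_0)$ with $\xi_0=1$ and $Nz_0^2=2+z_0$. With $\omega:=n^{-1/2}$, we have $z_0\le2\omega$ for large $n$, and lemma 1 applies to this point.

**Theorem 1.** Apply steepest descent with $\rho=\infty$ to the basic problem, from any point (2.4) in $S_{++}$ with $\xi_0\le1$ and $z_0\le1$. Whatever the step sizes, the iterates converge and satisfy $\xi\ge\xi_0-9z_0$. In particular, from the central start and for large $n$, the gap never falls below $1-O(n^{-1/2})$ times its initial value.

**Proof.** Suppose $\xi\le1$ and $z\le1$. Then $\eta\le3$ and $R\ge2$. Since $\mu=0$ and $\gamma=1$, (2.6) gives $1/\pi=2R+2/R+1$. Hence

$$\xi/\pi=2\eta+2\xi/R+\xi\le8.$$

By (2.5), $0<\Delta\xi\le9\pi\le9\Delta z$. So both variables decrease, and $\xi$ decreases by at most nine times as much as $z$. The total decrease of $z$ is at most $z_0$. ∎

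The failure already occurs for $n=2$. Take

$$M=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad q=(0,1)^T,\qquad x^0=(1/18,\,1)^T.$$

Then $x_2$ never falls below $1/2$.

This is jamming of the kind Wolfe [12] found for gradient methods under constraints. It differs from Mascarenhas's example [8] for primal affine scaling, which depends on taking long steps. The Newton direction with $\rho=\infty$, in contrast, gives a polynomial algorithm for linear and convex quadratic programming when suitably started and used with short steps [9].

## 3. *Exact line searches*

In this section $\rho=n+\nu>n$ is fixed, and each $\theta$ minimizes $f$ over the feasible part of the search ray. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. In particular, they do not depend on $\nu$.

**Theorem 2.** There is an $n_0$ such that the following hold for all $n\ge n_0$ and all $\nu>0$.

a) On any positive semi-definite LCP, steepest descent from a central point reduces the gap by a factor $2^t$, $t\ge1$, in $O((\nu+n/\nu)t)$ iterations.

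b) On the basic problem, steepest descent from the central start needs $\Omega(\nu+n/\nu)$ iterations to halve the gap.

c) From the same start, if $\nu\ge1$, one exact line search along the Newton direction more than halves the gap.

In (a), the algorithm stops if a search ray leads to a solution.

Part (a) is a routine extension of [7, 10]. Multiplying $x$, $y$ and $q$ by a scalar, we may assume $\mu=1$ at the current point. Let $v_j=\sqrt{x_jy_j}$ and $u_j=v_j-1/v_j$. Lemma 1(b) of [10] states, in the present notation, that the steepest descent direction satisfies

$$\nabla f^T\Delta=\|\Delta\|_*^2\ge\|u\|^2.$$

If a step changes no variable by more than half its value, the standard estimate [10, (2.3)] gives

$$f^+-f\le-\theta\nabla f^T\Delta+\theta^2\big(\Delta x^T\Delta y+\|X^{-1}\Delta x\|^2+\|Y^{-1}\Delta y\|^2\big).$$

Put $\bar v=\min\{1,v_1,\dots,v_n\}$ and choose $\theta\|\Delta\|_*=\alpha\bar v$ with $\alpha\le\frac12$. Then

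$$f^+-f\le-\alpha\bar v\|u\|+\tfrac32\alpha^2.$$

If $\bar v\le\frac12$, then $\bar v\|u\|\ge1-\bar v^2\ge\frac34$. Otherwise we use $\|u\|\ge u^Tv/\|v\|=\nu/\sqrt\rho$. In both cases

$$\bar v\|u\|\ge\delta:=\tfrac12\min\{1,\nu/\sqrt\rho\}.$$

Taking $\alpha=\delta/3$ reduces $f$ by at least $\delta^2/6$. Since $f\ge\nu\ln g$, with equality at the start, $O(\nu t/\delta^2)=O((\nu+n/\nu)t)$ iterations suffice. This proves (a).

For the basic problem, let $r:=Nz^2/W$. Then

$$\psi=n\ln\frac{N+r}{n}-\ln r\le r-1-\ln r, \tag{3.1}$$

and $\psi$ increases with $r$ for $r\ge1$.

At a central point, each of the two directions is $\nu/\rho$ times the corresponding direction for $\rho=\infty$. By (2.7), the unit Newton step for $\rho=\infty$ has $a=\frac23+O(\omega)$. It multiplies $z^2$ by $\frac14$ and $W$ by $\frac29+O(\omega)$. At the resulting point $r=\frac98+O(\omega)$, so $\psi<0.01$ for large $n$.

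The Newton ray ends where $\xi=0$ and $z>0$, so $f$ has a minimizer on it. At the minimizer,

$$\nu\ln g\le f\le\nu\ln(g_0/4)+0.01.$$

This proves (c).

We turn to (b), and work in the $(\xi,z)$-plane. With $\kappa:=z-\mu/z$, direct calculation gives

$$\mu\,df=\gamma\,dW+2\kappa\,dz,\qquad \gamma W+\kappa z=\nu\mu. \tag{3.2}$$

Along a line of slope $dz/d\xi=a\ne0$ we have $dW/dz=2\sigma$, where

$$\sigma:=\frac\xi2\Big(1+\frac{R+1}{a}\Big). \tag{3.3}$$

At an iterate, $\sigma$ will refer to the line along which that iterate was reached. Since $f$ is stationary along this line, (3.2) yields

$$\mu/z-z=\gamma\sigma,\qquad \gamma\,(W-\sigma z)=\nu\mu. \tag{3.4}$$

Part (b) will follow from the next lemma.

**Lemma 2.** Let $n$ be large. Up to and including the first iterate with $\xi<0.9$, the line searches have minimizers, $z=O(\omega)$, and every step decreases $\xi$ along a line whose slope has absolute value at least $0.14$. Moreover, $10^{-4}\le\sigma\le12$ at every iterate with $0.9\le\xi\le0.95$.

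Indeed, at an iterate with $0.9\le\xi\le0.95$, the lemma and (3.4) give $\mu/z-z=\Theta(\nu\mu)$. Therefore

$$z=O(1/\nu),\qquad 0<\sqrt\mu-z\le\mu/z-z=O(\nu/n).$$

Between two consecutive such iterates, $|\xi^+-\xi|\le|z^+-z|/0.14$. Hence $\sqrt\mu=\sqrt{g/\rho}$ changes by $O(\omega)|z^+-z|$, and

$$|z^+-z|\le O(\nu/n)+O(\omega)|z^+-z|.$$

So each of these steps changes $z$, and hence $\xi$, by $O(\min\{1/\nu,\nu/n\})$. The steps entering and leaving the interval $[0.9,0.95]$ change $\xi$ by $O(\omega)$. Crossing the interval thus takes $\Omega(\nu+n/\nu)$ iterations. While $\xi\ge0.9$ we have $g\ge1.71>g_0/2$, which gives (b).

**Proof of lemma 2.** As in the classical analysis of zigzagging [1], we use the orthogonality of consecutive directions. Here the inner product changes from point to point, and we must control the resulting drift.

After an exact line search, the new direction is orthogonal to the old one in the inner product at the new point. Its quadratic form is

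$$2\,dz^2+R\,d\xi^2+R^{-1}(d\xi+dz)^2.$$

The vectors $(1,p)$ and $(1,-P)$ are orthogonal exactly when $R^2+1+p-P-(2R+1)pP=0$. Equivalently,

$$P=\frac{R^2+1+p}{1+(2R+1)p},\qquad p=\phi(R,P):=\frac{R^2+1-P}{(2R+1)P-1}. \tag{3.5}$$

It follows that

$$P-R-1=\frac{R}{1+(2R+1)p}\,\big[(R-2)(1-2p)+1-7p\big]. \tag{3.6}$$

We will stay in the ranges

$$2\le R\le2.12,\qquad 0.14\le p\le0.16,\qquad 2.75\le P\le3.4,$$

where three estimates hold.

(i) If $R$ and $p$ are in range, so is the $P$ of (3.5), since its numerator lies in $[5.14,5.66]$ and its denominator in $[1.7,1.84]$. The fraction in (3.6) lies in $[1,2]$.

(ii) If $R$ and $P$ are in range, then $0<\phi<0.22$ and

$$0<\frac{\partial\phi}{\partial R}=\frac{2R-2P\phi}{(2R+1)P-1}\le\frac{2R}{5.5R+1.75}\le0.32.$$

(iii) Since $R=1+(1+z)/\xi$, we have $1/\xi\le R-1\le1.12$. Along a line of slope $-P$,

$$0<\frac{dR}{dz}=\frac1\xi\Big(1+\frac{R-1}{P}\Big)\le1.6.$$

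We also need the orientation of the new direction.

(iv) Suppose $f$ is stationary along slope $a$, and $\gamma>0$. Then $f_\xi=\gamma(\xi+\eta)/\mu>0$. If $a'$ has the opposite sign to $a$, the derivative of $f$ along $(1,a')$ is $f_\xi(1-a'/a)>0$. So a new direction $\Delta$ of slope $a'$ is a positive multiple of $(1,a')$, and the next step decreases $\xi$.

Let $C\ge2$ be an absolute constant, to be fixed below. In the induction that follows, the constants in $O(\cdot)$ do not depend on $C$, and $n$ is large in terms of $C$.

At the start, $\Delta$ is a positive multiple of the direction for $\rho=\infty$. For that direction $R=2+O(\omega)$ and $\pi=\frac16+O(\omega)$. By (2.5), $\Delta$ is a positive multiple of $(1,p_0)$ with $p_0=\frac17+O(\omega)$.

Let $U_k$ be the sum of the increases of $z$ over those of the first $2k$ steps in which $z$ increases. Our inductive assertion has three parts.

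- The first $2k$ steps decrease $\xi$, with slopes alternately in $[0.14,0.16]$ and $[-3.4,-2.75]$.
- We have $z_i\le C\omega$ for $i\le2k$.
- The direction at iterate $2k$ is a positive multiple of $(1,p_k)$, where $0\le p_k-p_0\le0.512\,U_k$.

This holds for $k=0$. Assume it for $k$, and assume $\xi_{2k}\ge0.9$.

The decreases of $z$ before iterate $i=2k$ sum to at most $0.16(1-\xi_i)$. Hence $U_k\le0.16(1-\xi_i)+z_i$. As $0.512\cdot0.16<\frac1{12}$,

$$p_k\le\tfrac17+\tfrac1{12}(1-\xi_i)+z_i+O(\omega). \tag{3.7}$$

Thus $p_k\in[0.14,0.16]$. Once this is known, the same argument gives (3.7) for $i=2k+1$.

*The step of slope $p_k$.* The ray reaches $z=0$ before $\xi$ has fallen by $8C\omega$, and $f\to\infty$ there. So a minimizer exists, and $R$ stays in range. By (3.3), $1\le\sigma\le12$ at the new iterate. Then (3.4) gives $\gamma>0$ and

$$z_{2k+1}<\sqrt\mu\le2\omega.$$

By (i) and (iv), the next direction is a positive multiple of $(1,-P_k)$, with $P_k$ in range.

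Let $d:=1-\xi_{2k+1}$. Then $R_{2k+1}-2\ge d$. By (3.7), the bracket in (3.6) is at least $0.68d-\frac7{12}d-O(\omega)$. Hence

$$P_k-R_{2k+1}-1\ge0.09\,d-O(\omega). \tag{3.8}$$

*The step of slope $-P_k$.* This ray is long, so we must exclude distant minimizers. Parametrize it by $z$, which now increases. At its initial point, (3.8) gives

$$\frac{dg}{dz}=2z+\frac{\xi}{P_k}(P_k-R-1)\ge-O(\omega).$$

Along the whole ray,

$$\frac{d^2g}{dz^2}=2-\frac2{P_k}\Big(1-\frac1{P_k}\Big)\ge\frac32.$$

Since $z_{2k+1}\le2\omega$, there is an absolute constant $C\ge2$ such that $g$ is strictly increasing wherever $z\ge C\omega$. This fixes $C$.

Next,

$$\frac Nr=\frac\xi z\Big(\frac{\xi+1}{z}+1\Big)$$

decreases along the ray. When $z\ge z_0$ it is at most $N$, its value at $(1,z_0)$. By (3.1), $\psi$ is therefore also increasing wherever $z\ge C\omega$. So $f$ has a minimizer on the ray, and every minimizer has $z_{2k+2}\le C\omega$.

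The step changes $\xi$ by at most $C\omega$, so $R$ stays in range. At the new iterate $|\sigma|\le1$, and (3.4) gives $\gamma>0$. By (iv), the next direction is a positive multiple of $(1,p_{k+1})$. Finally, (ii) and (iii) give

$$0\le p_{k+1}-p_k=\phi(R_{2k+2},P_k)-\phi(R_{2k+1},P_k)\le0.512\,(z_{2k+2}-z_{2k+1}).$$

This completes the induction.

It remains to bound $\sigma$ from below at an even iterate with $0.9\le\xi_{2k+2}\le0.95$. With $C$ now fixed, we have $d\ge0.05-O(\omega)$ and $R_{2k+2}-R_{2k+1}=O(\omega)$. By (3.3) and (3.8), for large $n$,

$$\sigma=\frac{\xi_{2k+2}}{2P_k}\,(P_k-R_{2k+2}-1)\ge\frac{0.9\cdot0.004}{6.8}>10^{-4}.\qquad∎$$

## 4. *Arbitrary parameters and step sizes*

One might blame the line search for theorem 2. We now let the algorithm choose a new parameter $\rho_k$ and any step size at each iteration, with full knowledge of the problem. The potential need not decrease, and the iterates need not stay in any neighborhood of the central path.

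**Theorem 3.** There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n\le\bar\rho<\infty$. In each of the two cases below, there is a problem (2.3) and a starting point in $S_{++}$ from which steepest descent needs at least the stated number of iterations to halve the gap, for all parameters $\rho_k\in[\bar\rho,\infty]$ and all step sizes.

a) The number is $c\min\{n,\sqrt{\bar\rho}\}$, and the starting point has $x_jy_j\ge g/(4n)$ for all $j$.

b) The number is $c\min\{n,\bar\rho^{2/3}n^{-1/3}\}$, and in addition the initial products are within a factor 100 of one another.

From either starting point, unit Newton steps with any fixed $\rho\ge4n$ at least halve the gap at every iteration.

Thus no choice of parameters $\rho_k\ge n$ and step sizes avoids $\Omega(\sqrt n)$ iterations, and the bound becomes $\Omega(n)$ for parameters of at least $n^2$.

The idea of having many variables block the step in turn appears in [11]. Our construction needs no neighborhood, because (2.5) itself keeps some variable close to the boundary and moving toward it.

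Choose an integer $\ell\ge2$ and a number $T\in(0,10^{-5}]$ such that $m:=9\ell+1$ satisfies

$$m\le T^2n,\qquad 11m^2\le T\bar\rho. \tag{4.1}$$

Let $h:=T/\ell$, so that $9T\le mh\le10T$. Take $N=\lfloor n/4\rfloor$, with $\beta_j=m^{-1/2}$ for $j\le m$ and $\beta_j=0$ otherwise. For $j\le m$ write $\zeta_j:=\sqrt m\,z_j$. Then $\beta^Tz$ is the mean of the $\zeta_j$. Start from

$$\xi=1,\qquad \zeta_j=T+(j-1)h\quad(j\le m),\qquad z_j=n^{-1/2}\quad(j>m). \tag{4.2}$$

The $\zeta_j$ run from $T$ to $10T$. All products are at least $1/n$, and $g_0\le3.3$. So the condition in (a) holds, and lemma 1 gives the last assertion of the theorem.

For (a), take $T=10^{-5}$ and the largest $m$ allowed by (4.1). Then $m=\Theta(\min\{n,\sqrt{\bar\rho}\})$.

For (b), take $T=\sqrt{m/n}$ and the largest $m=9\ell+1$ with $m\le10^{-10}n$ and $11m^{3/2}\le\bar\rho/\sqrt n$. Then $m=\Theta(\min\{n,\bar\rho^{2/3}n^{-1/3}\})$, and all initial products lie in $[1/n,100/n]$.

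Since $1.97>g_0/2$, both parts follow from

**Lemma 3.** Starting from (4.2), we have $g\ge1.97$ at every iterate $k\le\ell/2$.

**Proof.** Let $\mathcal D$ be the set of points (2.4) in $S_{++}$ with

$$|\xi-1|\le0.01,\qquad \zeta_j\le0.01\quad(j\le m),\qquad |\sqrt n\,z_j-1|\le0.1\quad(j>m).$$

In $\mathcal D$ we have $1.97\le W\le g\le3.3$ and $1.97\le R\le2.05$. For any permitted parameter, $\mu\le3.3/\bar\rho\le3.3/n$, so $0.58\le\gamma\le1$. Now (2.6) gives

$$\pi\ge\frac1{14}+\frac\mu7\sum_{j\le m}\frac1{\zeta_j}. \tag{4.3}$$

Consider one step from a point of $\mathcal D$, and measure it by $\lambda:=\theta\pi$. By (4.3), $\theta\le14\lambda$ and $\theta\mu/\zeta_j\le7\lambda$. By (2.5),

$$\zeta_j^+=\zeta_j-\theta\,(\zeta_j+\pi-m\mu/\zeta_j), \tag{4.4}$$

and

$$|\xi^+-\xi|\le16\lambda,\qquad \sqrt n\,|z_j^+-z_j|\le56\lambda\quad(j>m),\qquad \zeta_j^+\le\zeta_j+7m\lambda. \tag{4.5}$$

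Suppose $\zeta_j\ge h$. Then (4.1) gives

$$\frac{m\mu}{\zeta_j}\le\frac{3.3\,m^2}{9T\bar\rho}\le\frac1{30}\le\frac\pi2.$$

Also $\zeta_j\le\pi$. Hence (4.4) and the requirement $\zeta_j^+>0$ give

$$\lambda/2\le\zeta_j-\zeta_j^+\le2\lambda,\qquad \lambda<2\zeta_j. \tag{4.6}$$

If also $\zeta_i\ge h$, then

$$\zeta_i^+-\zeta_j^+=(\zeta_i-\zeta_j)\Big(1-\theta-\frac{\theta m\mu}{\zeta_i\zeta_j}\Big).$$

Here $\theta\le28\zeta_j<1$, and $\theta m\mu/(\zeta_i\zeta_j)\le\lambda/(2\zeta_j)<1$. So

$$|\zeta_i^+-\zeta_j^+|\le|\zeta_i-\zeta_j|. \tag{4.7}$$

Let $\Lambda_k$ be the sum of $\lambda$ over the first $k$ steps. We prove by induction that, for $k\le\ell/2$, iterate $k$ lies in $\mathcal D$ and

$$\Lambda_k\le2T+4hk\le4T. \tag{4.8}$$

This is clear for $k=0$. Assume it through iterate $k$, where $k+1\le\ell/2$. Call an index $j\le m$ *touched* if $\zeta_j<h$ at one of the iterates $0,\dots,k$. The index $m$ is untouched, since repeated use of (4.6) keeps $\zeta_m\ge10T-2\Lambda_k\ge2T$.

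Suppose first that no index is touched. Then every $\zeta_j$ decreases in the next step. Applying (4.6) to $j=1$ gives $0<\zeta_1^+\le T-\Lambda_{k+1}/2$, so $\Lambda_{k+1}<2T$.

Otherwise, some $j$ is touched while $j+1$ is not. Initially $\zeta_{j+1}-\zeta_j=h$. By (4.7), at the first iterate with $\zeta_j<h$ we had $\zeta_{j+1}<2h$. Since then $\zeta_{j+1}$ has only decreased, and it is still at least $h$. By (4.6), the next step has $\lambda<4h$. A variable $\zeta_i$ can increase in this step only if $\zeta_i<h$, and then (4.5) gives

$$\zeta_i^+\le h+28mh\le281T<0.01.$$

In both cases (4.8) holds for $k+1$, and all $\zeta_j$ remain at most $0.01$. Summing (4.5) gives $|\xi-1|\le64T$ and $|\sqrt n\,z_j-1|\le224T$ for $j>m$. So iterate $k+1$ lies in $\mathcal D$, where $g\ge1.97$. ∎

The point (4.2) lies in the usual wide neighborhood of the central path, but it has $\psi=\Theta(n)$. Theorem 3 therefore separates the two directions without matching the upper bound of [10], which assumes a small initial potential. The matching bound is theorem 2.

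## 5. *Transfer to convex quadratic programming*

Theorem 2 of [10] shows that the Newton algorithm for convex quadratic programming is a special case of the LCP algorithm. It also shows that steepest descent gives the same iterates when the quadratic term vanishes. Since the matrices (2.3) are unsymmetric, one might hope that the two directions at least behave alike on all quadratic programs. We rule this out by a reduction in the opposite direction.

Let $M=B+K$, where $B$ is symmetric positive definite and $K$ is skew-symmetric. Consider the LCP with $2n$ complementary pairs and equations

$$y'=Bx'+Kx''+q,\qquad y''=Kx'+Bx''+q. \tag{5.1}$$

This has the structure of Cottle's symmetric dual programs [5], and its matrix is positive definite. On the diagonal $x'=x''=x$, $y'=y''=y$, it reduces to $y=Mx+q$.

Use the parameter $2\rho$ for (5.1). At a diagonal point the gap is $2g$, so $\mu$ is unchanged. For finite $\rho$, the potential is $2f$ plus a constant.

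Exchanging the two copies leaves (5.1) invariant. By uniqueness, both search directions at a diagonal point are therefore diagonal. For diagonal directions, (2.1) consists of two copies of the original equations, and (2.2) is twice the original objective. So each direction consists of two copies of the corresponding direction for $(M,q)$.

Now put $w:=(x',y'')$ and $s:=(y',x'')$. This only exchanges the two members of some complementary pairs, which affects none of $f$, (2.1) and (2.2). Solving (5.1) for $s$ gives $s=Qw+c$, where

$$Q=\begin{bmatrix}B+K^TB^{-1}K&KB^{-1}\\-B^{-1}K&B^{-1}\end{bmatrix},\qquad c=\begin{pmatrix}q-KB^{-1}q\\-B^{-1}q\end{pmatrix}.$$

This way of producing a symmetric matrix is familiar from the variational principles of Cherkaev and Gibiansky [4]. The matrix $Q$ is positive definite because

$$w^TQw=x'^TBx'+(y''-Kx')^TB^{-1}(y''-Kx').$$

The LCP with data $(Q,c)$ is the optimality system of

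$$\min\ c^Tw+\tfrac12w^TQw,\qquad w\ge0. \tag{5.2}$$

We have proved

**Theorem 4.** Let $M$ be positive definite. For either search direction, with corresponding starting points and equal step sizes, the iterates for the LCP $(M,q)$ with parameters $\rho_k$ correspond to those for the strictly convex program (5.2) with parameters $2\rho_k$, through $w=(x,y)$ and $s=(y,x)$. Exact line searches also correspond. Consequently, with the dimension and the parameters doubled, all the separations in theorems 1–3 occur for strictly convex quadratic programs with only nonnegativity constraints.
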